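\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F_2}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Structured Prediction on Arbitrary Graphs:\\ The Noise Threshold for Efficient Bayes-Optimal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many prediction tasks ask for the labels of the nodes of a graph, given noisy measurements on its edges and noisy attributes on its nodes. We determine, up to absolute constants, the noise level at which the Bayes-optimal misclassification rate stops being efficiently attainable on all graphs. Suppose that there are $K$ labels, that each edge measurement predicts the label of one endpoint from the other with error at most $p$, and that the attribute distributions of any two labels are at Bhattacharyya distance at least $h$. We first prove a lower bound. If $K\ge4$ and $p\ge Ch/\log K$, then on some graphs of maximum degree three every local estimator misses the optimal rate by a constant. If sparse parity with noise is hard, so does every polynomial-time algorithm. We then give a matching algorithm. If $p\le c\min\{1,h/\log K\}$, it comes within $\delta$ of the optimal rate on every graph, for all product priors and noise distributions. For fixed $K$ and $h$ it takes time polynomial in $1/\delta$ per node, whatever the size and the degrees of the graph.
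\end{abstract}

\section{Introduction}

Structured prediction assigns labels to many related objects at once, such as the pixels of an image, the words of a sentence or the users of a network. The objects are the nodes of a graph. Each node has an attribute that says a little about its own label, and each edge has a measurement that relates two labels. The expected number of misclassified nodes is smallest when every node receives its most probable label under the posterior distribution. Computing posterior marginals is intractable in the worst case, but data drawn from the model need not resemble the worst case.

Globerson, Roughgarden, Sontag and Yildirim \cite{GRSY} named it a major open problem to separate the inference problems that are easy from those that are intractable, and they introduced a generative model in which to study it. El Alaoui and Montanari \cite{EM} asked, for general alphabets and channels, on which graphs estimation has a gap between what is statistically and what is computationally possible. Their answers, and those of later work, are tied to particular graph families: grids, graphs with good tree decompositions, amenable graphs and locally tree-like graphs. A graph met in an application may belong to none of these.

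We therefore ask for which noise levels optimal classification is efficient on \emph{every} graph. The answer depends on a single ratio. About $(\log K)/h$ node attributes are needed to single out one of $K$ labels, and about $1/p$ edges can be traversed before a corrupted measurement is met. When the second number exceeds the first by a large constant factor, optimal classification takes linear time on all graphs. When the first exceeds the second by a large constant factor and $K\ge4$, a graph can encode a cryptographic problem that the attributes do not help to solve.

\subsection{Organization}
Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:model} defines the model. The lower bound is stated in Section~\ref{sec:lower}, and the algorithm and its guarantee in Section~\ref{sec:alg}. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

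\subsection{Notations}
We write $[K]=\{1,\dots,K\}$ and $\TV$ for total variation distance. Logarithms are natural unless a base is shown. Graphs are finite and simple. For a node set $S$, $\partial S$ is the set of edges with exactly one endpoint in $S$, and the \emph{weight} of $S$ is
\[
\|S\|:=|S|+|\partial S|.
\]
A node set is connected if it induces a connected subgraph, and its components are those of that subgraph. The \emph{disagreement components} of two labelings $\sigma,\tau$ are the components of $\{u:\sigma(u)\ne\tau(u)\}$.

\section{Related work and main contributions}\label{sec:related}

For two labels, \cite{GRSY} attained the optimal error on square grids up to a constant factor. Foster, Reichman and Sridharan \cite{FRS} obtained $\widetilde O(pn)$ errors on every connected graph, and optimal rates up to logarithmic factors on several families with suitable tree decompositions. Exact recovery and spectral methods in this model are studied in \cite{BH,ZH}. A variant with many labels, whose edges only report whether two labels are equal, is studied in \cite{HIR}.

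Closest to our work is \cite{EM}. It shows that local algorithms are asymptotically Bayes-optimal on a class of amenable graphs, for almost every fraction of revealed labels. It also shows that they can fail on random regular graphs when this fraction is small enough, and it uses that failure as a proxy for computational hardness. On sparse block models, the optimality of local algorithms is studied in \cite{MX,YP,GP}. For binary synchronization on the complete graph, \cite{BER} samples the posterior when the side information is strong enough.

Our Theorem~\ref{thm:upper} attains the Bayes rate itself, up to any additive error, with no condition on the graph and for any number of labels. Theorem~\ref{thm:lower} shows that its noise condition is optimal up to an absolute constant, jointly in $p$, $h$ and $K\ge4$. For local estimators this is unconditional. For all polynomial-time algorithms it follows from a standard average-case assumption, although every node carries a constant amount of side information. We are not aware of an earlier result that locates this threshold from either side.

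The main technical step for the algorithm is Lemma~\ref{lem:tail}, which shows that two posterior samples disagree only on small components. A union bound over connected sets gives this only for $p$ of order $h^2$, even when $K=2$. To reach the optimal range we combine the flipping argument of \cite{GRSY} and the use of a spanning tree, as in \cite{FRS}, with two tools from graph algorithms: the counting of important separators \cite{Marx,CLL} and the forests of Nagamochi and Ibaraki \cite{NI}. Exchanging two samples on a disagreement component is an idea from \cite{JS,vdB}. Sampling by inserting one edge at a time appears in \cite{Eft}, and weak Poincar\'e inequalities are combined with annealing in \cite{HMRW}. The lower bound realizes a linear code on a graph \cite{For} and protects it against leakage by random masking, in the spirit of private circuits \cite{ISW}. It also uses a closure operation on expanders of the kind found in \cite{AHI}, and the pairing of parity samples from \cite{BKW}.

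\section{Model description and main result}

\subsection{Model definition}\label{sec:model}

\begin{definition}[Edge and attribute model]
Let $G=(V,E)$ have $n$ nodes and a fixed orientation of each edge, and let $K\ge2$. The labels $\sigma(v)\in[K]$ are independent, with laws $\alpha_v$. Given $\sigma$, the data are the independent variables
\[
A_e\sim P_e(\cdot\mid\sigma(u),\sigma(v))\quad(e=uv\in E),\qquad X_v\sim Q_v(\cdot\mid\sigma(v))\quad(v\in V).
\]
The graph, the priors $\alpha_v$ and the densities $P_e,Q_v$ are known.
\end{definition}

With the tables $\psi_e(a,b)=P_e(A_e\mid a,b)$ and $\psi_v(a)=\alpha_v(a)Q_v(X_v\mid a)$, the posterior is
\begin{equation}\label{eq:post}
\mu(\tau)\propto\prod_{v\in V}\psi_v(\tau(v))\prod_{e=uv\in E}\psi_e(\tau(u),\tau(v)).
\end{equation}
Let $\mu_v$ be its marginal at $v$. The misclassification rate of an estimator $\hat\sigma$, and its minimum over all estimators, are
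\[
\err(\hat\sigma):=\frac1n\sum_{v}\P(\hat\sigma(v)\ne\sigma(v)),\qquad
\err^\star:=\frac1n\sum_v\E\Big[1-\max_a\mu_v(a)\Big].
\]
An estimator is \emph{$t$-local} if $\hat\sigma(v)$ uses only the data within distance $t$ of $v$. It may be randomized and may depend on the whole graph.

\begin{assumption}\label{ass:noise}
\begin{enumerate}
\item[(a)] For each edge $e$ and each possible measurement $y$ there is a permutation $\pi_{e,y}$ of $[K]$ such that, for all $a,b\in[K]$, a measurement $A_e\sim P_e(\cdot\mid a,b)$ satisfies $\pi_{e,A_e}(a)=b$ with probability at least $1-p$.
\item[(b)] For each node $v$ and all $a\ne b$, $\int\sqrt{Q_v(x\mid a)Q_v(x\mid b)}\,dx\le e^{-h}$.
\end{enumerate}
\end{assumption}

For $p\in[0,1]$ and $h>0$, let $\mathcal M(K,p,h)$ be the class of all models, on all graphs, that satisfy Assumption~\ref{ass:noise}. A labeling $\tau$ \emph{violates} the edge $e=uv$ if $\pi_{e,A_e}(\tau(u))\ne\tau(v)$. The assumption imposes no symmetry and no bound on likelihood ratios. The channels may vary over the graph.

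\subsection{Lower bound on the misclassification rate of efficient estimators}\label{sec:lower}

The second half of the lower bound rests on the hardness of sparse parity with noise, also called noisy 3-XOR \cite{Feige,Alek,ABW}. We need it only for a linear number of samples. Known polynomial-time distinguishers need about $d^{3/2}$ samples in dimension $d$.

\begin{assumption}[Sparse parity with noise]\label{ass:lpn}
Let $x$ be uniform in $\F^d$. A planted sample is $(i_1,i_2,i_3,x_{i_1}+x_{i_2}+x_{i_3}+\zeta)$, with independent uniform indices in $[d]$ and independent noise $\zeta\sim\mathrm{Ber}(1/16)$. In a null sample the last entry is an independent uniform bit. For every constant $D_0$, every randomized polynomial-time algorithm distinguishes $D_0d$ planted samples with a common $x$ from $D_0d$ null samples with advantage $o(1)$.
\end{assumption}

\begin{theorem}[Lower bound]\label{thm:lower}
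There is an absolute constant $C$ with the following property. If $K\ge4$ and $p\ge Ch/\log K$, then there are $\delta_0=\delta_0(K,p,h)>0$ and a family of models in $\mathcal M(K,p,h)$, with maximum degree three and a fixed finite list of finite rational channels, such that:
\begin{enumerate}
\item[(a)] For infinitely many $n$, the family has a model on $n$ nodes in which every $(\frac12\log_2n)$-local estimator has $\err(\hat\sigma)>\err^\star+\delta_0$.
\item[(b)] Under Assumption~\ref{ass:lpn}, no randomized polynomial-time algorithm has $\err(\hat\sigma)\le\err^\star+\delta_0$ on all sufficiently large models of the family.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The construction uses paths with a large constant multiple of $1/p$ edges. Such a path transmits one bit of a label exactly and randomizes the other bits. Its attributes reveal $O(h/p)$ bits in total. If this is a small fraction of $\log K$, the randomized bits mask the transmitted one. Paths can then serve as hidden wires in a circuit that computes parities.

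The next remark gives the parameters $p$ and $h$ of some familiar models.

\begin{remark}\label{rem:ex}
\begin{enumerate}
\item[(i)] In the model of \cite{GRSY,FRS}, labels are signs, $A_{uv}$ is $\sigma(u)\sigma(v)$ flipped with probability $p$, and $X_v$ is $\sigma(v)$ flipped with probability $\frac12-\epsilon$. It satisfies Assumption~\ref{ass:noise} with $h=2\epsilon^2$. Here an algorithm within $\delta$ of $\err^\star$ for the uniform prior yields one within $\delta$ of the minimax rate for every fixed labeling.
\item[(ii)] Synchronization over a group of order $K$, in which each relative measurement is wrong with probability at most $p$ and each label is revealed with probability $\epsilon$, satisfies it with $h=\epsilon$.
\item[(iii)] Attributes $X_v\sim\mathcal N(\mathbf m_{\sigma(v)},\mathbf I)$ satisfy part (b) with $h=\min_{a\neq b}\|\mathbf m_a-\mathbf m_b\|_2^2/8$.
\end{enumerate}
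These statements are checked in Appendix~\ref{app:remark}.
\end{remark}

\subsection{Local classification by posterior sampling}\label{sec:alg}

We now describe an algorithm for the other side of the threshold. It uses the constants
\begin{equation}\label{eq:ell}
\Lambda:=e^{80},\qquad \ell:=\big\lceil\log(K\Lambda)/h\big\rceil .
\end{equation}
We have not tried to optimize numerical values.

\subsubsection{Block resampling with edge insertion}

At low noise the posterior is strongly correlated, and a Markov chain with a poor start can be trapped. However, two independent posterior samples differ only on components of small weight. This has two consequences. First, a chain that redraws small connected sets converges quickly from any start whose density with respect to the posterior is moderate. Such a start is supplied by the posterior of the graph with one edge fewer, and $\mathcal M(K,p,h)$ is closed under deleting edges. Algorithm~\ref{alg:sample} therefore inserts the edges one at a time.

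\begin{algorithm}[ht]
\caption{Posterior sampling on an $n$-node graph with accuracy $\delta$}\label{alg:sample}
\begin{enumerate}
\item Set $\kappa=\delta/(4n^2\ell\Lambda)$, $\Gamma=K^2/\kappa$, $m=\lceil2\log(2n^3\Gamma/\delta)\rceil$, $M=2\ell m$ and $B=n2^M$. Replace each table $\psi_e$ by $(1-\kappa)\psi_e+\kappa K^{-2}\sum_{a,b}\psi_e(a,b)$.
\item Start with no edges. Draw the labels independently, with probabilities proportional to $\psi_v$.
\item Insert the edges one at a time. After each insertion, list the connected sets of weight at most $M$ in the current graph, and repeat the following step $\lceil Be^m\rceil$ times. Choose a listed set, each with probability $1/B$, and with the remaining probability do nothing. Redraw the labels of the chosen set from \eqref{eq:post} on the current graph, conditionally on all other labels.
\item Return the labeling.
\end{enumerate}
\end{algorithm}

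Second, the marginal at $v$ is almost determined by a small subgraph around $v$. To find that subgraph, consider the following \emph{exploration with budget $M$}. Start with $T=\{v\}$ and scan the edges at the nodes of $T$ in breadth-first order. Whenever a newly scanned edge leads to a node $y\notin T$, ask a yes/no question about $y$, and add $y$ to $T$ if the answer is yes. Stop when all edges at $T$ have been scanned or $M$ questions have been asked. Let $H(v,M)$ be the graph formed by $v$ and all edges scanned under any of the $2^M$ answer strings.

\begin{algorithm}[ht]
\caption{Classification of a node $v$ with accuracy $\delta$}\label{alg:local}
\begin{enumerate}
\item Build $H=H(v,2\ell\lceil\log(6/\delta)\rceil)$.
\item Run Algorithm~\ref{alg:sample} on $H$ with accuracy $\delta/6$, independently $\lceil9K/\delta^2\rceil$ times.
\item Return the empirical law $\hat\mu_v$ of the sampled labels of $v$, and a most frequent label $\hat\sigma(v)$.
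\end{enumerate}
\end{algorithm}

\subsubsection{Theoretical guarantee}

The algorithms read adjacency lists and the tables $\psi$. We charge unit cost for an arithmetic operation or a random draw. For rational tables the bit complexity is larger only by a polynomial factor.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c>0$ with the following property. If $p\le c\min\{1,h/\log K\}$, then there is $C'=C'(K,h)$ such that, for every model in $\mathcal M(K,p,h)$ and every $\delta\in(0,\frac12]$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:sample} runs in time $(n/\delta)^{C'}$, and the law $\nu$ of its output given the data satisfies $\E\,\TV(\nu,\mu)\le\delta$.
\item[(b)] At every node $v$, Algorithm~\ref{alg:local} is $C'\log(1/\delta)$-local, runs in time $\delta^{-C'}$, and satisfies $\E\,\TV(\hat\mu_v,\mu_v)\le\delta/2$. Running it at all nodes takes time $n\delta^{-C'}$ and gives
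\[
\err(\hat\sigma)\le\err^\star+\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Let $p^\star(K,h)$ be the supremum of those $p$ for which, for every $\delta>0$, estimators of some fixed radius come within $\delta$ of $\err^\star$ throughout $\mathcal M(K,p,h)$. The two theorems give, for all $K\ge4$ and $h>0$,
\[
p^\star(K,h)=\Theta\Big(\min\Big\{1,\frac h{\log K}\Big\}\Big)
\]
with absolute constants. Under Assumption~\ref{ass:lpn}, the same formula holds when polynomial time replaces fixed radius.

\section{Conclusion}\label{sec:concl}

Bayes-optimal classification is local and takes linear time on every graph while the edge noise stays below a constant multiple of $\min\{1,h/\log K\}$. For $K\ge4$ this order cannot be improved. The constants in our two theorems are far apart, and the degree of the polynomial in the running time depends on $K$ and $h$. The lower bound concerns the class $\mathcal M(K,p,h)$ as a whole, so particular channels may stay tractable at higher noise. We also do not know whether it extends to $K=2$ or $K=3$.

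\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the absolute constants
\[
D=10^6,\quad \gamma=(4000D)^{-2},\quad\theta=\frac{\gamma}{12D},\quad C=\frac{4\cdot10^5}{\theta}\log\frac{26}\theta,\quad\eta=\frac{15}{128}.
\]
The sum of two independent $\mathrm{Ber}(1/16)$ bits is $\mathrm{Ber}(\eta)$. Let $r=\lfloor\log_2K\rfloor\ge2$ and $s=\lfloor r/100\rfloor$. Decrease $p$ by a factor less than two so that it is a power of two, and let $\varepsilon$ be the power of two in $[h/(2r),h/r)$. Since $\log K\le2r$, the hypothesis gives $\varepsilon\le4p/C$. Put $L=\lceil p^{-1}\log(26/\theta)\rceil$. Limits below are taken as $d\to\infty$.

\paragraph{Definition of the hard models.}
Labels are uniform on $\F^r$. If $K>2^r$, the extra labels have prior zero, and any channel with an extra label among its inputs discloses its inputs. This respects Assumption~\ref{ass:noise}, and we ignore these labels from now on. Define
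\[
\phi_1(a)=a_1,\qquad\phi_2(a)=a_2,\qquad\phi_3(a)=a_1+a_2 .
\]

\emph{Edges.} An edge $uv$ of \emph{type} $t\in\{1,2,3\}$ shows $A_{uv}=\sigma(u)+\sigma(v)+\xi_{uv}$. With probability $p$ the edge is \emph{scrambled}, and then $\xi_{uv}$ is uniform on $\ker\phi_t$. Otherwise $\xi_{uv}=0$. Assumption~\ref{ass:noise}(a) holds with $\pi_{e,y}(a)=a+y$. A \emph{wire} of type $t$ is a path of $L$ edges of type $t$.

\emph{Attributes.} Let $\lambda_1,\dots,\lambda_{8r}$ be the linear forms of Lemma~\ref{lem:forms}. Each node $u$ reveals each \emph{feature} $(k,\lambda_k(\sigma(u)))$ independently with probability $\varepsilon$. The integral in Assumption~\ref{ass:noise}(b) is at most $(1-\varepsilon)^{2r}\le e^{-h}$. Some nodes get an additional observation below, which can only decrease this integral.

\emph{Graph.} Let $N=Dd+\lceil\theta d\rceil\le2Dd$, and let $I=(i_{jk})\in[d]^{N\times4}$. We call its rows equations and the elements of $[d]$ variables, and we put $\chi_j(x)=\sum_{k=1}^4x_{i_{jk}}$ for $x\in\F^d$. The first $Dd$ equations are \emph{training} equations and the others are \emph{test} equations. Equation $j$ has a \emph{gadget}, which is a tree made of 13 wires:
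\begin{itemize}
\item Nodes $z_0,\dots,z_5$ are joined consecutively by wires of types $2,3,2,3,2$. We call $z_1,\dots,z_4$ the \emph{gates} and $o_j:=z_5$ the \emph{output}.
\item For $k\in[4]$, a wire of type 1 joins $z_k$ to a \emph{port} of the variable $i_{jk}$. A second wire of type 1, the \emph{tail}, hangs from this port.
\end{itemize}
Order all ports. If a port is not the first of its variable, join the far end of its tail to the preceding port of that variable by one edge of type 1, a \emph{connector}. The graph has maximum degree three and $n=N(13L+1)\le28DLd$ nodes.

\emph{Additional observations.} Each node $z_0$ reveals $\phi_2(\sigma(z_0))$. Each training output shows the \emph{reading} $\phi_2(\sigma(o_j))+\zeta_j$, with independent $\zeta_j\sim\mathrm{Ber}(\eta)$. Each test output reveals all coordinates of its label except the second.

The family in the theorem consists of these models, for all $d$ and $I$. In the proof, $I$ is uniformly random.

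\subsection{Part 1: an accurate estimator predicts the test outputs}

Let $x_i$ be the first coordinate of the label of the first port of variable $i$, or a fresh uniform bit if $i$ has no port. Draw independent $\zeta_j\sim\mathrm{Ber}(\eta)$ for the test equations too, and put $b_j=\chi_j(x)+\zeta_j$ for all $j$. The \emph{pattern} $\omega$ records which edges are scrambled and which features are revealed, but not their values. It includes an indicator for the possible connector at each tail, whether or not that connector exists. Then $I,\omega,x,\zeta$ are independent, and $x$ is uniform.

An edge of type $t$ discloses $\phi_t(\sigma(u))+\phi_t(\sigma(v))=\phi_t(A_{uv})$. Hence the data determine $\phi_1(\sigma(z_k))+x_{i_{jk}}$ at each gate. Following the wires from $z_0$ to $z_5$, and using $\phi_2+\phi_3=\phi_1$ at each gate, gives
\begin{equation}\label{eq:out}
\phi_2(\sigma(o_j))=\chi_j(x)+c_j,
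\end{equation}
where $c_j$ is computable from the data in polynomial time. In particular, the data determine $b_j$ for every training equation.

Let $\hat x$ minimize the number of training equations with $\chi_j(\hat x)\ne b_j$. For $x'\in\F^d$, let $\rho(x')$ be the probability that a fresh random equation takes different values at $x$ and $x'$. Given $x$, the fraction of training equations that $x'$ gets wrong has mean $\eta+(1-2\eta)\rho(x')$. By Hoeffding's inequality, all $2^d$ fractions are within $0.003$ of their means, except with probability $2^{d+1}e^{-18d}$. In that case $\rho(\hat x)\le0.008$. By \eqref{eq:out}, this yields an estimate of the label of each test output that errs with probability at most $0.01$ for large $d$. Its error event depends only on $(I,x,\zeta)$.

For a test equation $j$, let $\mathcal E_j$ be the event that no feature is revealed in its gadget. This event is determined by $\omega$ and is visible in the data. Its probability is
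\[
\beta:=(1-\varepsilon)^{8r(13L+1)}>0 .
\]
The Bayes rule minimizes the error conditionally on the data. So the probability that $\mathcal E_j$ occurs and the Bayes rule errs at $o_j$ is at most $0.01\beta$.

Set $\delta_0=\beta\theta/(2800DL)$, and suppose that $\err(\hat\sigma)\le\err^\star+\delta_0$ for every $I$. The excess error over the Bayes rule is nonnegative at every node and for every value of the data. Its average over the test outputs is thus at most $\delta_0n/(\theta d)\le0.01\beta$. For a uniformly random test equation $j$, we conclude that
\begin{equation}\label{eq:good}
\P\big(\mathcal E_j,\ \hat\sigma(o_j)\ne\sigma(o_j)\big)\le0.02\beta .
\end{equation}
It remains to refute \eqref{eq:good} for local estimators and for polynomial-time algorithms.

\subsection{Part 2: the attributes expose few variables}

Call a gadget \emph{safe} if each of its wires has a scrambled edge and its nodes reveal at most $s/2$ features in total. For a test gadget we require that no feature is revealed. A gadget reveals at most $112Lr\varepsilon$ features on average, and revealing more than $s/2$ means revealing at least $(s+1)/2\ge r/200$. By Markov's inequality, a training gadget is unsafe with probability at most
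\[
13e^{-pL}+22400L\varepsilon\le\theta/2+\theta/2 .
\]
These events are independent. Therefore the set $U_0$ of unsafe equations has $|U_0|\le3\theta Dd=\gamma d/4$ with probability $1-o(1)$.

Starting from $U=U_0$, let $R$ be the set of variables that occur in $U$. While some equation outside $U$ has at least two entries in $R$, add it to $U$ and update $R$. The final pair $(U,R)$ does not depend on the order of additions. Every equation outside $U$ has three or four entries outside $R$, which we call \emph{free}. We need three facts.

\emph{Size.} Each added equation creates at least two repeats, in the sense of Lemma~\ref{lem:repeats}. If $U$ reached size $k=4|U_0|>0$, it would have at least $2(k-|U_0|)=1.5k$ repeats. So on the event of that lemma, $|U_0|\le\gamma d/4$ implies
\begin{equation}\label{eq:small}
|U|\le\gamma d,\qquad|R|\le4\gamma d\le d/2 .
\end{equation}

\emph{Test equations.} Given $\omega$, the safe equations are exchangeable. When $|U_0|\le\gamma d/4$, each of them lies in $U$ with probability at most $(\gamma d+o(N))/(N/2)\le0.1$. A test gadget is safe with probability at least $\beta(1-\theta/2)$. Hence, for large $d$ and every test equation $j$,
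\begin{equation}\label{eq:test}
\P(j\notin U)\ge\beta/2,\qquad\text{and $j\notin U$ implies $\mathcal E_j$.}
\end{equation}

\emph{Uniformity.} Replacing the free entries by any elements of $[d]\setminus R$ does not change $(U,R)$. So, given $\omega$, $U$, $R$ and the positions and values of all non-free entries, the free entries are independent and uniform on $[d]\setminus R$.

The next lemma shows that the variables outside $R$ affect the data only through the readings.

\begin{lemma}\label{lem:shift}
Fix $I$ and $\omega$, and let $\Delta\in\F^d$ vanish on $R$. There is a translation of $(\sigma,\xi)$ that preserves its conditional law, adds $\Delta_i$ to $x_i$ for every variable with a port, and adds $\chi_j(\Delta)$ to $\phi_2(\sigma(o_j))$ for every $j$. It leaves all data other than the readings unchanged.
\end{lemma}

\begin{proof}
Give each edge a bit. In gadget $j$, the edges of the wire $z_kz_{k+1}$ get $\Delta_{i_{j1}}+\dots+\Delta_{i_{jk}}$, which is zero for $k=0$. The two wires at each port of variable $i$, and the connectors of that variable, get $\Delta_i$. At a gate, the three edges have different types and their bits sum to zero. At any other node, all edges have the same type and the same bit.

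An \emph{island} is a component of the graph of unscrambled edges. We construct $g:V\to\F^r$, constant on islands, such that at each node $u$:
\begin{enumerate}
\item[(i)] $\phi_t(g(u))$ equals the bit of every edge of type $t$ at $u$;
\item[(ii)] $\lambda_k(g(u))=0$ for every feature $k$ revealed at $u$;
\item[(iii)] if $u$ is a test output, only the second coordinate of $g(u)$ can be nonzero.
\end{enumerate}
Every wire of a safe gadget has a scrambled edge. So the island of a gate or output of a safe gadget contains no other end of a wire, and it stays inside that gadget.

Suppose first that an island meets an unsafe gadget. All edges at the nodes of an unsafe gadget have bit zero, because its variables lie in $R$. The island contains no gate of a safe gadget. By connectivity, all edges at its nodes have bit zero, and we set $g=0$ on it.

Suppose next that an island meets only safe gadgets. It contains at most one connector, since a path between two connectors contains a whole wire. It thus meets at most two gadgets and reveals at most $s$ features. It also contains at most one gate, so we can choose the first two coordinates of $g$ to satisfy (i). By Lemma~\ref{lem:forms}(b), the other coordinates can then be chosen to satisfy (ii). If the island contains a test output, it lies in a wire of type 2 and reveals no feature. In that case we set all coordinates except the second to zero, which gives (iii).

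Now add $g(u)$ to each $\sigma(u)$ and add $g(u)+g(v)$ to each $\xi_{uv}$. The latter shift is zero on unscrambled edges. On a scrambled edge of type $t$ it lies in $\ker\phi_t$, by (i). The law of $(\sigma,\xi)$ is therefore preserved, and every $A_{uv}$ is unchanged. The remaining claims follow from (i)--(iii).
\end{proof}

\subsection{Part 3: local estimators}

Let $W=\{\Delta\in\F^d:\Delta|_R=0\}$. Suppose that the forms $\chi_j$ of $k\geq1$ equations outside $U$ sum to zero on $W$. Then every variable occurs an even number of times among their free entries. There are at least $3k$ such entries, so there are at least $1.5k$ repeats. By \eqref{eq:small}, uniformity and Lemma~\ref{lem:repeats}, the following holds with probability $1-o(1)$: any collection of at most $\gamma d$ equations outside $U$ is linearly independent on $W$.

Fix such $I,\omega$ and a test equation $j\notin U$. Let $J$ be the set of training equations whose outputs lie within distance $\frac12\log_2n$ of $o_j$. Then $|J|\le3\sqrt n\le\gamma d-1$ for large $d$. The equations in $U$ vanish on $W$. So there is $\Delta\in W$ with $\chi_j(\Delta)=1$ and $\chi_{j'}(\Delta)=0$ for all $j'\in J$. The translation of Lemma~\ref{lem:shift} changes $\sigma(o_j)$ and preserves everything that a local estimator at $o_j$ sees. That estimator therefore errs with conditional probability at least $1/2$.

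By \eqref{eq:test}, the left side of \eqref{eq:good} is at least $\beta/4-o(1)$, however the local estimator is chosen for each $I$. Hence, for every large $d$, some $I$ admits no local estimator within $\delta_0$ of $\err^\star$. This proves (a).

\subsection{Part 4: polynomial-time algorithms}

Let $\mathsf{Real}$ be the law of $(I,\omega,x|_R,(b_j)_{j\le N})$. Let $\mathsf{Ideal}$ be the same law with each $b_j$, $j\notin U$, replaced by a fresh uniform bit.

\emph{The two laws are indistinguishable under Assumption~\ref{ass:lpn}.} Take $70Dd$ samples, planted or null. Draw $I$ and $\omega$, compute $U$ and $R$, and discard the samples with an index in $R$. By \eqref{eq:small}, at least $7Dd\ge3N+d$ samples remain with probability $1-o(1)$. Their indices are independent and uniform on $[d]\setminus R$.

Add fresh $\mathrm{Ber}(1/16)$ noise to the first $N$ of them. Group the others by their first index and pair them within each group, in order of arrival. At most $d$ stay unpaired. Adding the two samples of a pair cancels the first index and gives a sample with four indices. The pairing used only first indices, so these four are still independent and uniform. We now have $N$ samples with three indices and at least $N$ with four. In the planted case all have independent $\mathrm{Ber}(\eta)$ noise. In the null case their bits are independent and uniform.

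Draw $x|_R$ uniformly, and generate $b_j$ for $j\in U$ from it. For $j\notin U$, overwrite the free entries of equation $j$ by the indices of an unused sample of the right length. Let $b_j$ be the bit of that sample, plus $x_i$ if the equation has an entry $i\in R$. By uniformity, the law of $(I,\omega)$ is unchanged. Up to $o(1)$ in total variation, the result has law $\mathsf{Real}$ in the planted case and $\mathsf{Ideal}$ in the null case.

\emph{An algorithm satisfying \eqref{eq:good} distinguishes them.} Fix $I$ and $\omega$. Suppose that $(x,\zeta)$ and $(x',\zeta')$ give the same $x|_R$ and the same training bits $b_j$. Apply Lemma~\ref{lem:shift} with $\Delta=x+x'$, and replace $\zeta$ by $\zeta'$. The reading of equation $j$ changes by $\chi_j(\Delta)+\zeta_j+\zeta_j'=0$. Thus the data have the same conditional law given $(x,\zeta)$ as given $(x',\zeta')$.

The distinguisher can therefore simulate the data. It takes $x'$ equal to $x$ on $R$ and zero elsewhere, and sets $\zeta'_j=b_j+\chi_j(x')$ for the training equations. It draws uniform labels subject to the first ports having first coordinates $x'$, draws $\xi$ according to $\omega$, and forms the data. It runs the algorithm, picks a uniform test equation $j$, and accepts if
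\[
j\notin U\quad\text{and}\quad\phi_2(\hat\sigma(o_j))+c_j=b_j .
\]
Under $\mathsf{Real}$, its input and the simulated data have the same joint law as in the model. By \eqref{eq:out}, \eqref{eq:good} and \eqref{eq:test}, it accepts with probability at least $(1-\eta)\P(j\notin U)-0.02\beta$. Under $\mathsf{Ideal}$, the bit $b_j$ of a test equation outside $U$ is uniform and is not used in the simulation, so it accepts with probability $\P(j\notin U)/2$. The advantage is at least $\frac38\cdot\frac\beta2-0.02\beta>0.16\beta$, a positive constant. This contradicts Assumption~\ref{ass:lpn} and proves (b). \qed

\section{Proof of Remark~\ref{rem:ex}}\label{app:remark}

In (i) and (ii), let $\pi_{e,y}$ be multiplication by the measured group element. The integrals in Assumption~\ref{ass:noise}(b) are $\sqrt{1-4\epsilon^2}\le e^{-2\epsilon^2}$ in (i), $1-\epsilon\le e^{-\epsilon}$ in (ii), and $\exp(-\|\mathbf m_a-\mathbf m_b\|_2^2/8)$ in (iii).

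For the minimax claim, draw independent uniform signs $w_v$, and replace $A_{uv}$ by $w_uw_vA_{uv}$ and $X_v$ by $w_vX_v$. For any fixed $\sigma$, the new data follow the model with the uniformly distributed labeling $w\sigma$. Run the algorithm and multiply its output by $w$. The rate is at most $\err^\star+\delta$ for every $\sigma$, and a Bayes risk never exceeds the minimax risk. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By \eqref{eq:ell}, $\ell\le118\max\{1,(\log K)/h\}$. We take $c=1/(472\Lambda)$, so that $p\le1/(4\ell\Lambda)$.

\subsection{Part 1: disagreement components are small}

\begin{lemma}\label{lem:tail}
Consider a model in $\mathcal M(K,p,h)$ with $p\le1/(2\ell\Lambda)$. Let $\sigma,\tau$ be random labelings, each of which has the same joint law with the data as the true labeling. Let $S$ be their disagreement component containing a given node $v$, with $S=\emptyset$ if they agree at $v$. Then $\P(\|S\|>2\ell m)\le e^{-m}$ for every integer $m\ge3$.
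\end{lemma}

\begin{proof}
We may assume that $G$ is connected.

\emph{Cells.} Fix a rooted spanning tree. While it has more than $\ell$ nodes, take a deepest node $u$ with at least $\ell$ proper descendants. The subtree of each child of $u$ has at most $\ell$ nodes. So some union of these subtrees has between $\ell$ and $2\ell$ nodes. Remove this union and call it a \emph{regular cell}. The nodes left at the end, at most $\ell$ of them, form one further cell.

Let $Z$ be a regular cell removed below $u$. The parent edges of its nodes form a tree on $Z\cup\{u\}$. Exactly $K$ labelings of this tree violate none of its edges, and any two of them differ at every node. Say that a labeling $\rho$ \emph{passes} $Z$ if its restriction to the tree is one of these $K$ and has a strictly larger value of $\prod_{y\in Z}Q_y(X_y\mid\rho(y))$ than the other $K-1$. Two labelings that pass $Z$ agree on $Z$.

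Condition on the true labeling. It violates an edge of the tree with probability at most $2\ell p$. If it violates none, condition also on the edge measurements. Markov's inequality, applied to the square root of the likelihood ratio, shows that each competitor ties or wins with probability at most $e^{-h\ell}$. So the true labeling fails $Z$ with probability at most $2\ell p+Ke^{-h\ell}\le2/\Lambda$. Different cells use disjoint data, so they fail independently.

\emph{Containers.} Let $t(T)$ be the number of cells that meet a set $T$, and let $f(T)=t(T)+|\partial T|$. Then $\|T\|\le2\ell f(T)$. Since $\sum_{j>m}e^{-j}\le e^{-m}$, it suffices to prove $\P(f(S)=j)\le e^{-j}$ for $j\ge4$.

By Lemma~\ref{lem:containers}, if $f(S)=j$ then $S$ lies in one of at most $4^j$ deterministic sets $U$ with $f(U)\le j$. Fix such a $U$, and suppose that $S\subseteq U$ and $f(S)=j$. We show that $\sigma$ or $\tau$ satisfies one of three unlikely events. Each event involves only one labeling and the data, so its probability can be computed for the true labeling.

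\emph{Case $t(S)\ge j/2$.} Every regular cell that meets $S$ is failed by $\sigma$ or by $\tau$. So one of them fails at least $(j/2-1)/2\ge j/8$ of the at most $j$ regular cells that meet $U$. For one labeling this has probability at most
\begin{equation}\label{eq:c1}
2^j(2/\Lambda)^{j/8}.
\end{equation}

\emph{Case $|\partial S|\ge j/2$.} On an edge of $\partial S$, the two labelings agree at exactly one endpoint, so at least one of them violates it. Hence one of them violates at least $j/4$ edges of $\partial S$.

Let $E_1$ be the set of edges with an endpoint in $U$. It contains $\partial S$ and spans at most $\|U\|\le2\ell j$ nodes. For $i=1,\dots,8$, fix a maximal forest $F_i\subseteq E_i$ and put $E_{i+1}=E_i\setminus F_i$. Each forest has at most $2\ell j$ edges, and some $i$ has $|\partial S\cap F_i|\le j/8$. The endpoints of any edge of $E_i$ are joined by a path in $F_i$. That edge lies in $\partial S$ exactly when the path has an odd number of edges in $\partial S$. Thus $\partial S\cap F_i$ determines $\partial S\cap E_i$. Consequently $\partial S\cap E_i$ belongs to a deterministic family $\mathcal D$ of edge sets, each of size at most $j$, with
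\[
|\mathcal D|\le8\sum_{a\le j/8}\binom{2\ell j}a\le8\,\ell^{j/8}(1+1/\ell)^{2\ell j}\le8\,\ell^{j/8}e^{2j}.
\]
The labeling in question violates at least $j/8$ edges of $F_1\cup\dots\cup F_7$, or at least $j/8$ edges of some member of $\mathcal D$. Given the true labeling, edges are violated independently, each with probability at most $p$. Markov's inequality for $\Lambda$ raised to the number of violations bounds the first event, and a union bound handles the second. Their probabilities are at most
\begin{equation}\label{eq:c2}
\Lambda^{-j/8}(1+p\Lambda)^{14\ell j}\le e^{7j}\Lambda^{-j/8}
\qquad\text{and}\qquad
|\mathcal D|\,2^jp^{j/8}\le8(2e^2)^j\Lambda^{-j/8}.
\end{equation}

For $j\ge4$, the three bounds in \eqref{eq:c1} and \eqref{eq:c2} sum to at most $2e^{7j}\Lambda^{-j/8}$. Summing over the two labelings and the sets $U$ gives
\[
\P(f(S)=j)\le4^{j+1}e^{7j}\Lambda^{-j/8}\le e^{9j}e^{-10j}=e^{-j}.\qedhere
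\]
\end{proof}

We will use the following \emph{swap property} twice. Suppose that $\sigma$ and $\tau$ agree at all nodes outside $S$ that are adjacent to $S$. Exchanging their labels on $S$ then exchanges their values in each factor of \eqref{eq:post} that involves a node of $S$. The product of their two posterior weights is unchanged, and so is their disagreement set.

\subsection{Part 2: the sampler}

\emph{Softening.} The tables of Step 1 are the likelihoods of a softened model. In it, each edge measurement is replaced with probability $\kappa$ by one generated from a uniform pair of labels. This model belongs to $\mathcal M(K,p+\kappa,h)$, and $p+\kappa\le1/(2\ell\Lambda)$. Denote its expectation and posterior by $\tilde\E$ and $\tilde\mu$. The joint laws of labels and data in the two models are within $\kappa|E|$ in total variation. Also, $\E\,\TV(\nu,\mu)$ is the distance between the laws of (data, output) and (data, labels). The triangle inequality gives
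\begin{equation}\label{eq:soft}
\E\,\TV(\nu,\mu)\le\tilde\E\,\TV(\nu,\tilde\mu)+2\kappa|E|\le\tilde\E\,\TV(\nu,\tilde\mu)+\delta/2 .
\end{equation}

Let $G_i$ be the graph after $i$ insertions and let $\mu^i$ be its softened posterior. Let $\mathcal B_i$ be the list in Step 3. By Lemma~\ref{lem:explore}(a), $|\mathcal B_i|\le B$. One step of the chain has the kernel
\[
T_i=\mathrm{Id}-\frac1B\sum_{S\in\mathcal B_i}(\mathrm{Id}-\Pi_S),
\]
where $\Pi_S$ is conditional expectation under $\mu^i$ given the labels outside $S$. As an average of orthogonal projections, $T_i$ is self-adjoint on $L^2(\mu^i)$ with spectrum in $[0,1]$. If $\sigma\sim\mu^i$ and $\sigma^S$ is obtained by redrawing $S$, the Dirichlet form is
\[
\mathcal Q_i(F):=\langle F,(\mathrm{Id}-T_i)F\rangle=\frac1{2B}\sum_{S\in\mathcal B_i}\E\big(F(\sigma)-F(\sigma^S)\big)^2 .
\]
Let $\beta_i$ be the probability, given the data, that two independent draws from $\mu^i$ have a disagreement component of weight above $M$ in $G_i$. A posterior draw has the same joint law with the data on $G_i$ as the true labeling. Lemma~\ref{lem:tail} therefore gives $\tilde\E\beta_i\le ne^{-m}$.

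\emph{A weak Poincar\'e inequality.} Fix the data. We claim that every function $F$ with values in $[0,\Gamma]$ satisfies
\begin{equation}\label{eq:wp}
\Var_{\mu^i}(F)\le nB\,\mathcal Q_i(F)+\beta_i\Gamma^2 .
\end{equation}
Let $\sigma,\tau\sim\mu^i$ be independent, so that $2\Var(F)=\E(F(\sigma)-F(\tau))^2$. Pairs with a component outside $\mathcal B_i$ contribute at most $\beta_i\Gamma^2$. For any other pair, turn $\sigma$ into $\tau$ by swapping the components one at a time, following a fixed order of $\mathcal B_i$. There are at most $n$ swaps. On the event that $S$ is a component, swapping the components that precede $S$ is a measure-preserving involution, by the swap property. The Cauchy--Schwarz inequality thus bounds the contribution of these pairs by
\[
n\sum_{S\in\mathcal B_i}\E\Big[\mathbf 1\{S\text{ is a component}\}\big(F(\sigma)-F(\tau|_S,\sigma|_{V\setminus S})\big)^2\Big].
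\]
If $S$ is a component, then $\tau=\sigma$ on the neighbors of $S$. So, given $\sigma$, the probability that $S$ is a component and $\tau|_S=\rho$ is at most the conditional probability of $\rho$ given the labels of $\sigma$ on those neighbors. By \eqref{eq:post}, this is the probability that redrawing $S$ produces $\rho$. The last display is therefore at most $2nB\,\mathcal Q_i(F)$, which proves \eqref{eq:wp}.

\emph{One insertion.} The entries of a softened table are almost surely positive, and their ratios are at most $\Gamma$. Hence the density $F_0=\mu^{i-1}/\mu^i$ takes values in $[0,\Gamma]$. By reversibility, $F_t=T_i^tF_0$ is the density after $t$ steps started from $\mu^{i-1}$, and it also takes values in $[0,\Gamma]$. Since the spectrum of $T_i$ lies in $[0,1]$,
\[
\Var(F_t)-\Var(F_{t+1})=\langle F_t,(\mathrm{Id}-T_i^2)F_t\rangle\ge\mathcal Q_i(F_t).
\]
With $t_0=\lceil Be^m\rceil$, some $t<t_0$ thus has $\mathcal Q_i(F_t)\le\Gamma^2/t_0$. The variance is nonincreasing in $t$, so \eqref{eq:wp} gives $\Var(F_{t_0})\le\Gamma^2(ne^{-m}+\beta_i)$. By the Cauchy--Schwarz and Jensen inequalities,
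\[
\tilde\E\,\TV(\mu^{i-1}T_i^{t_0},\mu^i)\le\tfrac12\tilde\E\sqrt{\Var(F_{t_0})}\le\Gamma\sqrt{ne^{-m}} .
\]

\emph{All insertions.} Step 2 samples $\mu^0$ exactly, and Markov kernels do not increase total variation. The errors of the insertions therefore add up to
\[
\tilde\E\,\TV(\nu,\tilde\mu)\le n^{5/2}\Gamma e^{-m/2}\le\delta/2 .
\]
Together with \eqref{eq:soft}, this proves the accuracy in (a). Each list takes time $B\,\mathrm{poly}(M)$ to build, and each redraw takes time $K^M\mathrm{poly}(M)$. For fixed $K$ and $h$ we have $M=O(\log(n/\delta))$, so the total time is polynomial in $n/\delta$.

\subsection{Part 3: locality}

Let $m=\lceil\log(6/\delta)\rceil\ge3$, $M=2\ell m$ and $H=H(v,M)$. Let $\mu^H$ be the posterior of the labels of $H$ given the data on $H$. Given all the data, the true labeling $\sigma$ has law $\mu$. Draw $\tau\sim\mu^H$ independently of it. Let $S$ be the disagreement component of $v$ for $\sigma|_H$ and $\tau$ in the graph $H$, and let $\mathcal G$ be the event that its weight in $H$ is at most $M$. Lemma~\ref{lem:tail}, applied to the model on $H$, gives $\P(\mathcal G^c)\le\delta/6$.

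On $\mathcal G$, every edge of $G$ at a node of $S$ belongs to $H$, by Lemma~\ref{lem:explore}(b). So $\mu$ and $\mu^H$ have the same factors involving $S$, and the swap property applies. Swapping on $S$ is an involution of $\mathcal G$ that preserves $\mu\otimes\mu^H$ and exchanges $\sigma(v)$ with $\tau(v)$. It follows that $\TV(\mu_v,\mu^H_v)\le\P(\mathcal G^c\mid\text{data})$, which has mean at most $\delta/6$.

By (a), the marginal of the sampler at $v$ is within $\delta/6$ of $\mu_v^H$ on average. The empirical law of $k$ independent draws on $[K]$ has mean distance at most $\frac12\sqrt{K/k}$ from their law, which is at most $\delta/6$ here. Hence $\E\,\TV(\hat\mu_v,\mu_v)\le\delta/2$. Since $\hat\sigma(v)$ maximizes $\hat\mu_v$,
\[
\max_a\mu_v(a)-\mu_v(\hat\sigma(v))\le2\,\TV(\hat\mu_v,\mu_v).
\]
Averaging over the data and the nodes gives $\err(\hat\sigma)\le\err^\star+\delta$. Finally, $H$ lies within distance $M$ of $v$ and has at most $(M+1)^22^M$ edges, by Lemma~\ref{lem:explore}(a). This is polynomial in $1/\delta$, and so is the running time. \qed

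\section{Technical lemmas}

\begin{lemma}\label{lem:forms}
For every $r\ge2$ there are linear forms $\lambda_1,\dots,\lambda_{8r}$ on $\F^r$ such that (a) at every $a\ne0$, at least $2r$ of them equal $1$, and (b) any $s=\lfloor r/100\rfloor$ of them are linearly independent on the subspace $\{a_1=a_2=0\}$.
\end{lemma}

\begin{proof}
Choose the forms independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2^re^{-r}<0.55$. Statement (b) is empty if $r<100$. Otherwise there are at most $(8er/s)^s\le(800e)^{r/100}\le2^{0.12r}$ nonempty sets of at most $s$ indices. The forms of each set sum to zero on the subspace with probability $2^{2-r}$. So (b) fails with probability below $0.01$.
\end{proof}

\begin{lemma}\label{lem:repeats}
Take at most $2Dd$ tuples of fixed lengths at most four, whose entries are independent and uniform on a set of size at least $d/2$. The number of repeats of a collection of tuples is its number of entries minus its number of distinct values. With probability $1-o(1)$, no collection of $k$ tuples with $1\le k\le\gamma d$ has $1.5k$ or more repeats.
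\end{lemma}

\begin{proof}
Reveal the entries of $k$ given tuples in turn. Each equals an earlier one with conditional probability at most $8k/d$. The probability of a bad collection of size $k$ is therefore at most
\[
\binom{2Dd}k2^{4k}\Big(\frac{8k}d\Big)^{1.5k}\le\Big(2000D\sqrt{k/d}\Big)^k .
\]
This is at most $2^{-k}$ for $k\le\gamma d$, and it tends to zero for each fixed $k$. The sum over $k$ tends to zero by dominated convergence.
\end{proof}

The next proof adapts the branching argument for important separators \cite{Marx,CLL}.

\begin{lemma}\label{lem:containers}
Partition the nodes of a graph into cells, and let $f(T)$ be $|\partial T|$ plus the number of cells that meet $T$. Among the connected sets $U\ni v$ with $f(U)\le j$, at most $4^j$ are maximal under inclusion.
\end{lemma}

\begin{proof}
The function $f$ is submodular, being the sum of a cut function and a coverage function. It does not increase when a set is replaced by one of its components. We identify any maximal $U$ by at most $2j$ adaptive yes/no questions.

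We maintain a connected set $Y$ with $v\in Y\subseteq U$, and a set $O$ of neighbors of $U$ outside $U$. Initially $Y=\{v\}$ and $O=\emptyset$. Let $\lambda$ be the minimum of $f(T)$ over $Y\subseteq T\subseteq V\setminus O$. Then $0\le\lambda\le f(U)\le j$. By submodularity the minimizers are closed under union, so there is a largest one, $T^\star$. Since $U\cap T^\star$ is feasible,
\[
f(U\cup T^\star)\le f(U)+f(T^\star)-f(U\cap T^\star)\le j .
\]
By maximality, the component of $v$ in $U\cup T^\star$ equals $U$. Hence the component $Y'$ of $v$ in $T^\star$ satisfies $Y\subseteq Y'\subseteq U$.

If all neighbors of $Y'$ outside $Y'$ lie in $O$, then $U=Y'$ and we stop. Otherwise take the first such neighbor $y\notin O$, note that $y\notin T^\star$, and ask whether $y\in U$. If so, replace $Y$ by $Y'\cup\{y\}$. No earlier minimizer contains $y$, so $\lambda$ increases by at least one. If not, add $y$ to $O$, which does not decrease $\lambda$. There are at most $j$ positive answers and at most $|\partial U|\le j$ negative ones. Each question depends only on the earlier answers, so there are at most $2^{2j}$ possible outcomes.
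\end{proof}

\begin{lemma}\label{lem:explore}
Let $H=H(v,M)$.
\begin{enumerate}
\item[(a)] At most $2^M$ connected sets of weight at most $M$ contain $v$. The graph $H$ lies within distance $M$ of $v$ and has at most $(M+1)^22^M$ edges. The sets and $H$ can be computed in time $2^M\mathrm{poly}(M)$.
\item[(b)] Let $v\in W\subseteq V(H)$, and let $S$ be the component of $v$ in the subgraph of $H$ induced by $W$. If $S$ has weight at most $M$ in $H$, then every edge of $G$ at a node of $S$ belongs to $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Answer the questions by membership in a connected set $S\ni v$. An exploration without a budget then ends with $T=S$, after $|S|-1$ positive and $|\partial S|$ negative answers. So each such set of weight at most $M$ is produced by one of the $2^M$ answer strings. Any run stays within distance $M$ of $v$. It scans at most $M$ edges that prompt a question and at most $\binom{M+1}2$ others.

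(b) Run the exploration in $G$, answering by membership in $W$. All scanned edges lie in $H$. Positive answers thus give distinct nodes of $S\setminus\{v\}$, and negative answers give distinct boundary edges of $S$ in $H$. Fewer than $M$ questions are asked, so the run ends with all edges of $G$ at $T$ scanned. Then $T$ is the component of $v$ in the subgraph of $G$ induced by $W$, and it contains $S$.
\end{proof}

\end{document}
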